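# A Short Proof that d-Separation Characterizes Linear Feedback Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear structural equation models with feedback are represented by directed cyclic graphs. Spirtes (1995) characterized the conditional independence relations that such a model entails when its errors are independent: they are exactly the d-separation relations of its graph. This paper gives a short, self-contained proof of both directions. Soundness follows by writing the solution as a sum of two independent vectors, and needs no densities, moments or stability conditions. Completeness follows from one geometric series in an explicit normal model. The corresponding results for partial correlations, with or without correlated errors, are obtained from the same two arguments.

## 1. INTRODUCTION

The d-separation criterion reads conditional independence relations off a directed acyclic graph, or DAG (Pearl, 1988, Lauritzen et al., 1990). Feedback introduces cycles, and then there is no causal ordering on which to base an induction. The main result of Spirtes (1995), his Theorems 1 to 3, is that the criterion nevertheless remains exact for linear models with independent errors. It is *sound*, in that every d-separation gives a conditional independence, and *complete*, in that no other conditional independence is entailed. Soundness was found independently by Koster (1996).

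The simplest earlier proof of soundness that I know transforms the density of the errors, observes that the Jacobian is constant, and applies a factorization criterion to an ancestral marginal (Spirtes, 1994, Forré and Mooij, 2017, Bongers et al., 2021). That argument is short, but it requires a density, which the statement of the theorem does not. Nor is conditional independence preserved under weak limits in general. Discrete variables have a separate treatment (Pearl and Dechter, 1996, corrected by Forré and Mooij, 2017, after Neal, 2000).

Completeness has taken more work. One method extracts a subgraph of special form from a d-connecting path and builds a dependent distribution on it (see Geiger and Pearl, 1988, and Meek, 1995, for DAGs). Another expands minors of the covariance matrix over systems of treks (Sullivant et al., 2010; for cyclic graphs, Draisma et al., 2013, Dadgostari and Nazemi, 2026).

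Here soundness rests on a single linear identity, equation (3), which covers all error distributions at once. It replaces the change of variables and the factorization criterion. Completeness rests on a single expansion, equation (4), in a model in which every edge has the same positive coefficient. It needs no determinant expansion, no analysis of intersecting paths, and no appeal to the acyclic case. Both proofs start directly from the moral graph definition of d-separation that Spirtes uses.

Several ingredients are borrowed. The division of the moral graph into two sides is as in Lauritzen et al. (1990), and Lemma 1 is a standard property of conditional independence (Dawid, 1979). Closest in spirit to the soundness proof is the "functional separation" of Dadgostari and Nazemi (2026, Theorems 8 and 9). They assume a decomposition into conditionally independent blocks of errors and discuss the four-variable graph used below. Here the decomposition is constructed from an arbitrary d-separation. In the completeness proof, deleting the edges out of the conditioning set is a familiar device (see Darwiche, 2009), and the link between covariances and common ancestors is due to Wright (1934). Zhao (2024) writes the set of d-connecting walks as a formal geometric series of treks, of which (4) is a numerical counterpart.

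Section 2 contains the definitions and two elementary lemmas. Section 3 proves the theorems on linear models. Section 4 explains why the argument needs linearity.

## 2. DIRECTED GRAPHS AND CONDITIONAL INDEPENDENCE

Sets of vertices and newly defined terms are in boldface. Let $G$ be a directed graph, possibly cyclic, on a finite set $\mathbf V$. The **family** of a vertex consists of that vertex and its parents. A vertex $v$ is an **ancestor** of $p$ if there is a directed path, possibly of length zero, from $v$ to $p$. The set of ancestors of members of $\mathbf O$ is $\mathbf{An}(\mathbf O)$. The **moral graph** of a directed graph joins two distinct vertices when some family contains both.

For disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$, consider the moral graph of the subgraph of $G$ induced on $\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. If every path from $\mathbf X$ to $\mathbf Y$ in it meets $\mathbf Z$, then $\mathbf X$ is **d-separated** from $\mathbf Y$ given $\mathbf Z$.

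The first lemma says that independent quantities stay independent when each is observed separately.

**Lemma 1:** Let $u$ and $w$ be independent random vectors, and let $T=(f(u),g(w))$ for measurable vector-valued $f$ and $g$. Given $T$, any measurable function of $(u,T)$ is independent of any measurable function of $(w,T)$.

*Proof.* Let $\mu$ be the conditional distribution of $u$ given $f(u)$, and $\nu$ that of $w$ given $g(w)$. For Borel sets $E,F,E',F'$,

$$\Pr(u\in E,\ w\in F,\ T\in E'\times F')=\mathbb E\big[\mu(E)\,\nu(F)\,1_{\{T\in E'\times F'\}}\big],$$

because independence splits both sides into the same two factors. Rectangles determine measures, so $\mu\otimes\nu$ is the conditional distribution of $(u,w)$ given $T$. For a fixed value of $T$, one of the two functions depends only on $u$ and the other only on $w$. ∎

The second lemma says what a failure of d-separation provides. Let $H$ be the graph obtained from $G$ by deleting all edges out of members of $\mathbf Z$.

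**Lemma 2:** If $\mathbf X$ is not d-separated from $\mathbf Y$ given $\mathbf Z$, there is a sequence $p,z_1,\dots,z_k,q$, with $k\ge0$, $p\in\mathbf X$, $q\in\mathbf Y$ and all $z_i\in\mathbf Z$, in which consecutive terms have a common ancestor in $H$. Repetitions are allowed.

*Proof.* Put $\mathbf O=\mathbf X\cup\mathbf Y\cup\mathbf Z$. Let $v_0,\dots,v_m$ be a path from $\mathbf X$ to $\mathbf Y$ that avoids $\mathbf Z$ in the moral graph on $\mathbf{An}(\mathbf O)$. For $1\le i\le m$, the vertices $v_{i-1}$ and $v_i$ lie in the family of some $h_i\in\mathbf{An}(\mathbf O)$. Take a directed path from $h_i$ to $\mathbf O$, and stop at its first vertex $o_i$ in $\mathbf O$, which may be $h_i$. No edge traversed is out of $\mathbf Z$, and $v_{i-1},v_i\notin\mathbf Z$. So $v_{i-1}$ and $v_i$ are both ancestors of $o_i$ in $H$.

Set $o_0=v_0$ and $o_{m+1}=v_m$. Then $v_i$ is a common ancestor in $H$ of $o_i$ and $o_{i+1}$, for $0\le i\le m$. In the sequence $o_0,\dots,o_{m+1}$, let $q$ be the first term in $\mathbf Y$, and $p$ the last term in $\mathbf X$ before it. The terms between them are in $\mathbf Z$. ∎

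I also use a textbook formula. Subscripts select subvectors and submatrices. If $x$ is normal with positive definite covariance matrix $\Sigma$, and $\mathbf R=\mathbf V\setminus\mathbf Z$, then

$$\operatorname{Cov}(x_{\mathbf R}\mid x_{\mathbf Z})=\Sigma_{\mathbf{RR}}-\Sigma_{\mathbf{RZ}}(\Sigma_{\mathbf{ZZ}})^{-1}\Sigma_{\mathbf{ZR}}=\big((\Sigma^{-1})_{\mathbf{RR}}\big)^{-1}.\tag{1}$$

The **partial correlation** $\rho_{pq\cdot\mathbf Z}$ is the correlation of the residuals of $x_p$ and $x_q$ after linear regression on $x_{\mathbf Z}$. It depends only on the covariance matrix. For a normal vector, singular or not, it equals the conditional correlation whenever it is defined.

## 3. NON-RECURSIVE LINEAR STRUCTURAL EQUATION MODELS

A **linear structural equation model**, or linear SEM, with graph $G$ is a system

$$x=Bx+\varepsilon$$

together with a distribution for the error vector $\varepsilon$. The vectors are indexed by $\mathbf V$, and $B_{pv}\ne0$ just when $G$ has an edge $v\to p$. Intercepts are absorbed into the errors. Write the system as $Mx=\varepsilon$, where $M=I-B$. Row $v$ of $M$ vanishes outside the family of $v$.

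The model determines a distribution for $x$ just when $M$ is invertible, since otherwise any solution could be shifted by a non-zero null vector of $M$. Invertibility is therefore understood throughout.

A model **linearly entails** a conditional independence if the independence holds for all values of the non-zero coefficients and all jointly independent errors with positive variances. It linearly entails $\rho_{pq\cdot\mathbf Z}=0$ if this holds, whenever defined, for all such coefficients and all uncorrelated errors with positive variances.

The idea of the soundness proof can be seen in the following model, whose graph Spirtes takes from Whittaker (1990). Let $\beta\gamma\ne1$ and

$$x_1=\varepsilon_1,\qquad x_2=\varepsilon_2,\qquad x_3=x_1+\beta x_4+\varepsilon_3,\qquad x_4=x_2+\gamma x_3+\varepsilon_4 .$$

Observing $(x_3,x_4)$ is equivalent to observing $x_3-\beta x_4=\varepsilon_1+\varepsilon_3$ and $x_4-\gamma x_3=\varepsilon_2+\varepsilon_4$. These are separate observations of two independent groups of errors, so $x_1$ and $x_2$ stay independent. Every d-separation works in this way.

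**Theorem 1:** In a linear SEM with jointly independent errors and graph $G$, cyclic or acyclic, if $\mathbf X$ is d-separated from $\mathbf Y$ given $\mathbf Z$, then $x_{\mathbf X}$ is independent of $x_{\mathbf Y}$ given $x_{\mathbf Z}$. The distributions of the errors are arbitrary.

*Proof.* Let $\mathbf W=\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. The rows of $M$ indexed by $\mathbf W$ are linearly independent and vanish outside $\mathbf W$. So $M_{\mathbf{WW}}$ is invertible and $M_{\mathbf{WW}}x_{\mathbf W}=\varepsilon_{\mathbf W}$, and we may assume $\mathbf V=\mathbf W$.

Let $\mathbf A\supseteq\mathbf X$ be the set of vertices reachable from $\mathbf X$ in the moral graph without meeting $\mathbf Z$. Let $\mathbf C=\mathbf V\setminus(\mathbf A\cup\mathbf Z)$, which contains $\mathbf Y$ by d-separation. Let $\mathbf S$ be the set of vertices whose families meet $\mathbf A$. No family meets both $\mathbf A$ and $\mathbf C$, so

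$$M_{\mathbf V\setminus\mathbf S,\,\mathbf A}=0,\qquad M_{\mathbf S,\,\mathbf C}=0.\tag{2}$$

Write $x=a+c+z$, where the summands vanish outside $\mathbf A$, $\mathbf C$ and $\mathbf Z$ respectively. Let $D$ be the diagonal matrix with ones on $\mathbf S$ and zeros elsewhere, and put $P=M^{-1}DM$. By (2), $DMa=Ma$ and $DMc=0$. Thus $Pa=a$ and $Pc=0$, and

$$u:=M^{-1}D\varepsilon=a+Pz,\qquad w:=M^{-1}(I-D)\varepsilon=c+(I-P)z.\tag{3}$$

The vectors $u$ and $w$ are independent, because they depend on disjoint sets of errors. Since $a$ and $c$ vanish on $\mathbf Z$, (3) shows that $u_{\mathbf Z}$ and $w_{\mathbf Z}$ are linear functions of $x_{\mathbf Z}$. Conversely, $x_{\mathbf Z}=u_{\mathbf Z}+w_{\mathbf Z}$. Conditioning on $x_{\mathbf Z}$ is therefore the same as conditioning on $T=(u_{\mathbf Z},w_{\mathbf Z})$. By Lemma 1, $a=u-Pz$ and $c=w-(I-P)z$ are independent given $x_{\mathbf Z}$. They contain $x_{\mathbf X}$ and $x_{\mathbf Y}$ as subvectors. ∎

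For the converse, the errors on $\mathbf Z$ are given a large variance. Contributions of opposite sign to a conditional covariance then occur at different orders, and cannot cancel.

**Theorem 2:** If $\mathbf X$ is not d-separated from $\mathbf Y$ given $\mathbf Z$ in $G$, then a linear SEM with graph $G$ does not linearly entail that $x_{\mathbf X}$ is independent of $x_{\mathbf Y}$ given $x_{\mathbf Z}$.

Specifically, give every edge the coefficient $1/|\mathbf V|$. Take independent normal errors, with variance $1+s$ on $\mathbf Z$ and $1$ elsewhere. Then there are $p\in\mathbf X$ and $q\in\mathbf Y$ such that $\operatorname{Cov}(x_p,x_q\mid x_{\mathbf Z})\ne0$ for all sufficiently large $s$.

*Proof.* The matrix $B$ is non-negative with row sums less than $1$, so $M$ is invertible. Let $J$ be the diagonal matrix with ones on $\mathbf Z$ and zeros elsewhere. Then $\Sigma^{-1}=M^{\top}(I+sJ)^{-1}M$, and its $\mathbf{RR}$ block involves only the columns of $M$ outside $\mathbf Z$. By (1), we may compute the conditional covariance after setting the columns of $B$ indexed by $\mathbf Z$ to zero. The resulting matrix $B_H$ has graph $H$.

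The matrix $N=(I-B_H)^{-1}=\sum_{j\ge0}B_H^{\,j}$ is non-negative, and $N_{pv}>0$ just when $v$ is an ancestor of $p$ in $H$. So $\Gamma=NN^{\top}$ is non-negative, and $\Gamma_{pq}>0$ just when $p$ and $q$ have a common ancestor in $H$. Since $B_HJ=0$, we have $NJ=J$. The modified model therefore has covariance matrix $N(I+sJ)N^{\top}=\Gamma+sJ$.

Take $p$ and $q$ from Lemma 2. By (1) and the geometric series, for large $s$,

$$\begin{aligned}\operatorname{Cov}(x_p,x_q\mid x_{\mathbf Z})&=\Gamma_{pq}-\Gamma_{p\mathbf Z}\,(sI+\Gamma_{\mathbf{ZZ}})^{-1}\,\Gamma_{\mathbf Zq}\\ &=\sum_{k\ge0}\Big(-\frac1s\Big)^{k}\sum_{z_1,\dots,z_k\in\mathbf Z}\Gamma_{pz_1}\Gamma_{z_1z_2}\cdots\Gamma_{z_kq},\end{aligned}\tag{4}$$

where the term for $k=0$ is $\Gamma_{pq}$. Every product in the inner sums is non-negative, and by Lemma 2 at least one is positive. Hence (4) is a convergent power series in $-1/s$ with a non-zero coefficient. For large $s$, its first non-zero term dominates the rest. ∎

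**Theorem 3:** For distinct vertices $p,q\notin\mathbf Z$, a linear SEM with independent errors and graph $G$ linearly entails $\rho_{pq\cdot\mathbf Z}=0$ if and only if $p$ is d-separated from $q$ given $\mathbf Z$.

*Proof.* Replacing uncorrelated errors by independent normal errors with the same variances preserves the covariance matrix, and hence $\rho_{pq\cdot\mathbf Z}$. If d-separation holds, Theorem 1 then gives $\rho_{pq\cdot\mathbf Z}=0$. If it fails, Theorem 2 gives a model with $\rho_{pq\cdot\mathbf Z}\ne0$. ∎

The extension to correlated errors (Spirtes, 1995, Spirtes et al., 1998, Koster, 1999) requires little more. Designate some pairs of vertices as **free**. Extend linear entailment by allowing the errors of free pairs, and of no other pairs, to be correlated. Form $G'$ from $G$ by adding, for each free pair, a new vertex with an edge into each member of the pair.

**Corollary:** For $\mathbf Z\subseteq\mathbf V$ and distinct $p,q\in\mathbf V\setminus\mathbf Z$, such a model linearly entails $\rho_{pq\cdot\mathbf Z}=0$ if and only if $p$ is d-separated from $q$ given $\mathbf Z$ in $G'$.

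*Proof.* If d-separation fails, apply Theorem 2 to $G'$ and absorb each new variable into the errors of its two children. This gives a model with graph $G$ in which only free pairs have correlated errors and $\rho_{pq\cdot\mathbf Z}\ne0$.

If d-separation holds, we may take the errors to be jointly normal. As before, we may discard all vertices of $G$ and $G'$ that are not ancestors of $\{p,q\}\cup\mathbf Z$. Define $\mathbf A,\mathbf C,\mathbf S$ in $G'$ as in Theorem 1. Their intersections with $\mathbf V$ satisfy (2). If one member of a remaining free pair is in $\mathbf S$, then the new parent of the pair lies in a family that meets $\mathbf A$. That parent is not in $\mathbf Z$, so it is in $\mathbf A$, and the other member of the pair is in $\mathbf S$ too.

Thus $D\varepsilon$ and $(I-D)\varepsilon$ are uncorrelated, and by normality independent. This is the only property of the errors used in the proof of Theorem 1. So $x_p$ and $x_q$ are independent given $x_{\mathbf Z}$, and $\rho_{pq\cdot\mathbf Z}=0$ whenever it is defined. ∎

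## 4. NON-LINEAR STRUCTURAL EQUATION MODELS

Spirtes (1995) shows that Theorem 1 fails for non-linear equations. His example has the same graph as the one in Section 3, with independent standard normal errors:

$$x_1=\varepsilon_1,\qquad x_2=\varepsilon_2,\qquad x_3=x_1x_4+\varepsilon_3,\qquad x_4=x_2x_3+\varepsilon_4 .$$

Fixing $(x_3,x_4)=(r,t)$ still puts one constraint on each group of errors, namely $t\varepsilon_1+\varepsilon_3=r$ and $r\varepsilon_2+\varepsilon_4=t$. But the functions being constrained now change with the observed values, whereas Lemma 1 requires fixed functions $f$ and $g$. In a linear model, (3) supplies them. The weaker criterion that Spirtes gives for non-linear models is a separate result, which I do not reprove.

## 5. CONCLUSION

In a linear feedback model, observing a d-separating set amounts to making separate observations of two independent groups of errors. When d-separation fails, equal positive coefficients and large error variances on the conditioning set produce a dependence. Neither argument distinguishes cyclic from acyclic graphs. A natural further question is which non-linear systems admit a decomposition like (3), and so obey d-separation for all independent errors.

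## References

Bongers, S., Forré, P., Peters, J., and Mooij, J., 2021, Foundations of structural causal models with cycles and latent variables, *Annals of Statistics*, 49, 2885–2915.

Dadgostari, F., and Nazemi, N., 2026, Equilibrium causal games: separation, identification, and the identifiability of cyclic latent states, arXiv:2607.19531.

Darwiche, A., 2009, *Modeling and Reasoning with Bayesian Networks* (Cambridge University Press).

Dawid, A. P., 1979, Conditional independence in statistical theory, *Journal of the Royal Statistical Society, Series B*, 41, 1–31.

Draisma, J., Sullivant, S., and Talaska, K., 2013, Positivity for Gaussian graphical models, *Advances in Applied Mathematics*, 50, 661–674.

Forré, P., and Mooij, J., 2017, Markov properties for graphical models with cycles and latent variables, arXiv:1710.08775.

Geiger, D., and Pearl, J., 1988, On the logic of causal models, *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, arXiv:1304.2355.

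Koster, J., 1996, Markov properties of nonrecursive causal models, *Annals of Statistics*, 24, 2148–2177.

Koster, J., 1999, On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors, *Scandinavian Journal of Statistics*, 26, 413–431.

Lauritzen, S., Dawid, A. P., Larsen, B., and Leimer, H., 1990, Independence properties of directed Markov fields, *Networks*, 20, 491–505.

Meek, C., 1995, Strong completeness and faithfulness in Bayesian networks, *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, arXiv:1302.4973.

Neal, R., 2000, On deducing conditional independence from d-separation in causal graphs with feedback, *Journal of Artificial Intelligence Research*, 12, 87–91.

Pearl, J., 1988, *Probabilistic Reasoning in Intelligent Systems* (Morgan Kaufmann).

Pearl, J., and Dechter, R., 1996, Identifying independencies in causal graphs with feedback, *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*.

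Spirtes, P., 1994, Conditional independence in directed cyclic graphical models for feedback, Technical Report, Department of Philosophy, Carnegie Mellon University.

Spirtes, P., 1995, Directed cyclic graphical representations of feedback models, *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, arXiv:1302.4982.

Spirtes, P., Richardson, T., Meek, C., Scheines, R., and Glymour, C., 1998, Using path diagrams as a structural equation modeling tool, *Sociological Methods and Research*, 27, 182–225.

Sullivant, S., Talaska, K., and Draisma, J., 2010, Trek separation for Gaussian graphical models, *Annals of Statistics*, 38, 1665–1685.

Whittaker, J., 1990, *Graphical Models in Applied Multivariate Statistics* (Wiley).

Wright, S., 1934, The method of path coefficients, *Annals of Mathematical Statistics*, 5, 161–215.

Zhao, Q., 2024, A matrix algebra for graphical statistical models, arXiv:2407.15744.
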